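# From local to global linear convergence of ADMM: a sharp 6/5 law

Claude

*Autonomous unpublished manuscript*

**Abstract.** ADMM is often analysed and tuned through the eigenvalues of a product of two symmetric matrices. This is exact for quadratic problems, but for other problems it describes only the final phase of the algorithm. We determine how much it says about global convergence, under arbitrary matrix bounds on the curvatures and with no rank assumption on the constraints. If the error decays with time constant $T$ on all the quadratic problems that meet the bounds, then on all the convex problems that meet them, and from any starting point, it decays with time constant $O(T^{6/5})$. The exponent is optimal, so quadratics are not the worst case for ADMM, not even up to a constant factor. For Peaceman–Rachford splitting the optimal exponent is $3/2$. If the upper and lower curvature bounds are within a factor $\kappa$, the loss with respect to $T$ is also at most $O(\sqrt\kappa)$. These statements follow from a single formula, which is tight up to absolute constants in all its parameters.

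## I. Introduction

The alternating direction method of multipliers (ADMM) is a standard tool in large-scale and distributed optimisation [2]. It solves

$$
\min\; f_1(x_1)+f_2(x_2)\quad\text{s.t.}\quad A_1x_1=A_2x_2+b, \tag{1}
$$

with $f_i$ proper, closed and convex, by minimising an augmented Lagrangian in $x_1$ and $x_2$ in turn and then updating the dual variable.

Its linear convergence has been studied along two lines. The first is spectral or local. It treats quadratic problems [3], or the final phase of general ones [4]–[6], and often gives exact rates. The second line is global [7]–[13]. Its tight results concern scalar strong convexity and smoothness constants, and in the best known case the worst instance is a quadratic [9], [10]. Scalar constants, however, cannot describe the relative position of the two functions and of the constraints, which is often what sets the speed.

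Our starting point is the joint approach of Erseghe [1], which retains this information by bounding the two reflected proximity operators with matrices. Two measures of speed are proposed there: the worst norm of the linearised iteration, as a global measure, and its worst spectral radius, as a local one. The second is sharper, sometimes by a square root in the number of iterations (see Section V), but it comes with no global guarantee.

We ask what the local measure implies globally. This is a quantitative form of Kalman's problem [14], and for other algorithms the answer can be "nothing": the heavy-ball method tuned on quadratics may fail to converge on functions with the same curvature bounds [15], [16]. For ADMM we show that the ratio between the global time constant and the local one, $T$, is at most of order

$$
\ell=\min\Big\{\sqrt{\kappa},\ \sqrt T,\ \Big(\frac{T}{1-q}\Big)^{1/5}\Big\}, \tag{2}
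$$

and that this order is attained. Here $q$ is the relaxation parameter, and $\kappa\le\infty$ is the ratio between the curvature bounds. To our knowledge, neither a general bound of this kind nor an unbounded gap was previously known.

Several tools are borrowed. We use Zames–Falb multipliers [17] with exponential weights [15], [19] and the homotopy argument of [18]. Such control methods were brought to ADMM in [9]. Our frequency-wise certificates are the scalings of mixed $\mu$-analysis [20], and our interpolation lemma follows Stein's idea [21]. Slow trajectories are built from rotations, as in [16], [22]. The new steps are to turn spectral information into a valid multiplier by harmonic interpolation, and to show with Rudin–Shapiro signs that the cost of doing so cannot be avoided.

Section II sets up the model. Section III gives the upper bound and Section IV its tightness, with proofs in the Appendices. Section V applies the result to consensus optimisation, and Section VI draws the conclusions.

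## II. Reference model

### A. Douglas–Rachford form and joint bounds

Let $E\succ0$ be the augmentation matrix and $F_i=E^{1/2}A_i$. We assume that the ADMM subproblems are solvable, and define the reflected proximity operators

$$
\mathcal D_i(u)=2F_i\operatorname*{argmin}_x\big\{f_i(x)+\tfrac12\|F_ix-u\|^2\big\}-u+(-1)^iE^{1/2}b .
$$

Relaxed ADMM is equivalent to the iteration [1, Sect. II]

$$
z_{k+1}=(1-q)z_k+q\,\mathcal D_1\mathcal D_2(z_k). \tag{3}
$$

Throughout, $\frac12\le q\le1$. Standard ADMM is $q=\frac12$, and Peaceman–Rachford splitting is $q=1$.

Suppose that the curvature of $f_i$ lies between matrices $C_i\succeq0$ and $S_i$. Then $\mathcal D_i$ is a gradient map whose derivative lies between

$$
L_i=2F_i(S_i+F_i^TF_i)^\dagger F_i^T-I,\qquad U_i=2F_i(C_i+F_i^TF_i)^\dagger F_i^T-I, \tag{4}
$$

with $L_i=-I$ if $f_i$ is not smooth [1, Sect. III]. We take this property as the definition of the problem class. Each entry of $z$ is allowed to be a vector of $\mathbb R^d$, as in networked problems, and an $n\times n$ matrix $X$ then acts as $X\otimes I_d$.

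**Assumption 1.** The bounds $L_i,U_i$ are real symmetric $n\times n$ matrices with $-I\preceq L_i\preceq U_i\preceq I$. For some $d\ge1$ we have $\mathcal D_i=\nabla\phi_i$ on $\mathbb R^n\otimes\mathbb R^d$, where both $\phi_i(u)-\frac12\langle u,L_iu\rangle$ and $\frac12\langle u,U_iu\rangle-\phi_i(u)$ are convex. Iteration (3) has a fixed point $z^*$. $\square$

We call such pairs $(\mathcal D_1,\mathcal D_2)$ *admissible*. No commutativity is required. By Moreau's characterisation of proximity operators [23], every admissible pair comes from a convex problem (1) with $A_i=E=I$.

Let $h(x)=\frac{1-x}{1+x}$, and for $x\in[-1,1]$ let

$$
h_\kappa(x)=h(\kappa h(x))=\frac{1+x-\kappa(1-x)}{1+x+\kappa(1-x)} .
$$

We say that the bounds have *spread at most* $\kappa\ge1$ if

$$
L_i\succeq h_\kappa(U_i),\qquad i=1,2, \tag{5}
$$

with no condition when $\kappa=\infty$. In (4) this holds whenever $S_i\preceq\kappa C_i$, for any $A_i$ and $E$. Indeed, diagonalising $C_i$ and $F_i^TF_i$ by a common congruence shows that $S_i=\kappa C_i$ gives equality, and $L_i$ is decreasing in $S_i$. The spread measures the distance from a quadratic problem, and it does not depend on how ill-conditioned that quadratic is.

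### B. Local and global speed

Quadratic problems, possibly with linear equality constraints, correspond to affine operators. Their linear parts are the *admissible matrices*: symmetric pairs $H=(H_1,H_2)$ with $L_i\preceq H_i\preceq U_i$. The iteration matrix is

$$
R(H)=(1-q)I+qH_1H_2 .
$$

The *local rate* $\rho_{\rm loc}$ is the supremum of the spectral radius of $R(H)$ over all $d$ and all admissible $H$. In [1] the matrices $H_i$ are taken diagonal in a common eigenbasis of their bounds. We use the whole matrix interval, since the derivatives of $\mathcal D_i$ need not have that form.

The *global rate* $\rho_{\rm glob}$ is the infimum of the numbers $r$ for which $\|z_k-z^*\|\le\Gamma r^k\|z_0-z^*\|$ holds, with one constant $\Gamma$, for all $d$, all admissible pairs and all $z_0$.

The corresponding time constants are

$$
T_{\rm loc}=\frac1{\log(1/\rho_{\rm loc})}\ \le\ T_{\rm glob}=\frac1{\log(1/\rho_{\rm glob})}.
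$$

The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants only.

## III. From local to global convergence

Our main result is non-asymptotic.

**Theorem 1.** There is an absolute constant $c_1$ with the following property. Let the bounds have spread at most $\kappa\in[1,\infty]$, let $T,\Gamma\ge1$, and assume that

$$
\|R(H)^k\|\le\Gamma e^{-k/T},\qquad k\ge0, \tag{6}
$$

for all admissible matrices with $d=10$. Then, for every $d$, every admissible pair and every $z_0$,

$$
\|z_k-z^*\|\le c_1\Gamma^4T^5\exp\Big(-\frac{k}{c_1\ell T}\Big)\|z_0-z^*\|, \tag{7}
$$

where $\ell$ is given by (2). $\square$

*Proof:* See Appendix A. ∎

The exponent in (7) does not involve $\Gamma$, so eigenvalues alone control the global speed.

**Corollary 1.** If $\rho_{\rm loc}<1$, then $T_{\rm glob}\lesssim\ell T$ with $T=\max(1,T_{\rm loc})$. In particular,

$$
T_{\rm glob}\lesssim T^{6/5}\ \text{ for } q=\tfrac12,\qquad T_{\rm glob}\lesssim\min\{T^{3/2},\sqrt\kappa\,T\}\ \text{ for all } q .
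$$

$\square$

*Proof:* The admissible matrices with $d=10$ form a compact set. Their resolvents are therefore uniformly bounded on the circle of radius $e^{-1/(2T)}$. Cauchy's formula gives (6), with $2T$ in place of $T$, for some finite $\Gamma$. ∎

*Remark 1:* The number $10$ comes from Carathéodory's theorem. If one function is a fixed quadratic, that is $L_2=U_2$, and $n\ge3$, then it is enough to assume (6) for $d=1$. This is shown after Lemma 2.

*Remark 2:* The exponents have a simple origin. Hypothesis (6) gives a stability certificate at each frequency on a circle of radius about $e^{-1/T}$. Convexity gives a constant certificate on the unit circle. Interpolating to the radius $e^{-1/(\ell T)}$ yields a certificate that deviates from the constant by $1/\ell$ and varies over frequency cells of width $1/T$. It applies to nonlinear problems if this deviation has small Fourier coefficients in the absolute sum, which over $m$ cells requires $\ell\gtrsim\sqrt m$. For $q=1$ there are $m\approx T$ cells. For $q=\frac12$, averaging damps the frequencies above $(\ell T)^{-1/2}$, so $m\approx\sqrt{T/\ell}$ and $\ell\approx T^{1/5}$.

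## IV. Tightness of the bound

The loss $\ell$ occurs for every choice of the parameters.

**Theorem 2.** There is an absolute constant $c_2$ with the following property. For all $T\ge1$, $\kappa\in[1,\infty]$ and $q\in[\frac12,1]$, there are bounds of spread at most $\kappa$, with $L_2=U_2$, such that:

1. inequality (6) holds for every $d$ and every admissible $H$, with $\Gamma=c_2T^2$;
2. some admissible pair has a trajectory with $z_0\ne z^*$ and

$$
\|z_k-z^*\|\ge\exp\Big(-\frac{c_2k}{\ell T}\Big)\|z_0-z^*\|,\qquad k\ge0 .
$$

$\square$

*Proof:* See Appendix B. ∎

Thus the largest value of $T_{\rm glob}$, among bounds with $T_{\rm loc}\le T$ and spread at most $\kappa$, is of order exactly $\ell T$.

The same exponents govern iteration counts. Let $k_{\rm quad}$ be the least number of iterations that halves $\|z-z^*\|$ on all admissible quadratic problems, and let $k_{\rm cvx}$ be the same number for all admissible problems.

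**Corollary 2.** We have $k_{\rm cvx}\lesssim k_{\rm quad}^{6/5}\log(2k_{\rm quad})$ for $q=\frac12$, and $k_{\rm cvx}\lesssim k_{\rm quad}^{3/2}\log(2k_{\rm quad})$ for $q=1$. Neither exponent can be reduced. $\square$

*Proof:* Since $\|R(H)\|\le1$, (6) holds with $\Gamma=2$ and $T=k_{\rm quad}/\log2$, and Theorem 1 applies. In the examples of Theorem 2 with $\kappa=\infty$, we have $k_{\rm quad}\lesssim T\log(2T)$ and $k_{\rm cvx}\gtrsim\ell T$. ∎

*Remark 3:* The gap persists for smooth operators. Convolving $\mathcal D_1$ with a narrow smooth kernel, and adding a constant to restore the fixed point, preserves the bounds. It changes any given finite number of iterates arbitrarily little. The smoothed iteration eventually converges at the local rate, but only after an arbitrarily long slow phase.

## V. Application example

We minimise $\sum_v f_v(x)$, $x\in\mathbb R^d$, over a connected graph with at least three nodes. Each $f_v/\deg(v)$ is $\mu$-strongly convex and $\kappa\mu$-smooth. In the usual formulation [8], $A_1$ copies each node variable onto the outgoing arcs, $A_2$ copies each edge variable onto its two arcs, and $f_2=0$. Then $\mathcal D_2=J$, the permutation that reverses the arcs.

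The matrix $V=A_1\operatorname{diag}(\deg)^{-1/2}$ is an isometry, and $P=V^TJV$ is the normalised adjacency matrix. Let $1-\Delta$ be its second largest eigenvalue. We take

$$
q=\tfrac12,\qquad t=\sqrt{\Delta/\kappa}\le\sqrt2,\qquad E=(\mu/t)I .
$$

The iteration splits as a direct sum over $\mathcal V=\operatorname{ran}V+\operatorname{ran}JV$ and its orthogonal complement. We start in $\mathcal V$ and restrict to it. The spread is at most $\kappa$, and the admissible matrices are

$$
H_1=2V(I+X)^{-1}V^T-I,\qquad tI\preceq X\preceq\kappa tI,\qquad H_2=J .
$$

Let $H_1Jz=\lambda z$ with $z\neq0$, and put $x=(I+X)^{-1}V^TJz$, so that $(\lambda I+J)z=2Vx$. If $\lambda=1$, then $JVx=Vx$ and $x^*(I+X)x=(Vx)^*Jz=\|x\|^2$. This forces $x=0$ and $z\perp\mathcal V$, which is excluded. For $\lambda\ne\pm1$, eliminating $z$ gives

$$
\big[(1-\lambda)^2I+2\lambda(I-P)\big]x=(1-\lambda^2)Xx,\qquad x\ne0 . \tag{8}
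$$

If $\lambda$ is not real, multiplying (8) by $x^*$ gives a real quadratic equation in $\lambda$. The product of its roots shows that $|\lambda|^2\le h(t)\le(1+t)^{-2}$.

If $1-t/4\le\lambda<1$, the bracket divided by $1-\lambda^2$ is a symmetric matrix with no eigenvalue in $[t,\kappa t]$. Subtracting the midpoint of this interval from both sides and comparing norms shows that (8) is impossible.

Hence $\rho_{\rm loc}\le1-t/8$, and Corollary 1 gives, for arbitrary non-quadratic costs,

$$
T_{\rm glob}\lesssim\min\big\{\kappa/\sqrt\Delta,\ (\kappa/\Delta)^{3/5}\big\}. \tag{9}
$$

The norm of $R(H)$ cannot give this dependence on the graph. Take $Px=(1-\Delta)x$ and $z=Vx-(1-\Delta)JVx$. Then $V^TJz=0$, and $\|R(H)z\|^2=(1-\Delta/2)\|z\|^2$ for every penalty. The norm thus certifies a time constant of order $1/\Delta$ at best. The square-root gain is known for quadratic averaging [24], and (9) carries it to general costs by an eigenvalue computation alone. We do not claim that (9) is optimal for this particular structure.

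## VI. Conclusions

The worst spectral radius over a class of curvature bounds certifies global linear convergence of ADMM on the whole class, with the loss (2) in the time constant. The loss is bounded when the curvature varies by a bounded factor, however ill-conditioned the constraints are. In general it is $T^{1/5}$ for standard ADMM and $T^{1/2}$ for Peaceman–Rachford splitting, and no analysis can remove it. We have not optimised the prefactor in (7), and we do not know whether the logarithm in Corollary 2 is needed.

## Appendix A: Proof of Theorem 1

After a translation, $z^*=0$ and $\mathcal D_i(0)=0$. Multiplying $T$ by an absolute constant affects only $c_1$, so we may assume that $T$ exceeds any given absolute constant. We write $\operatorname{Re}X=(X+X^*)/2$ for matrices, and

$$
\zeta=e^{-s+\mathrm i\omega},\qquad\lambda=\frac{\zeta-1+q}{q},\qquad\delta=\frac1{2T}.
$$

On the annulus $0\le s\le\delta$ we have $\frac12\le|\lambda|\le3$. On the circle $s=0$ we have $|\lambda|\ge1$.

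### A. Feedback form

Let $B_i=(U_i-L_i)^{1/2}$ and $B=\operatorname{diag}(B_1,B_2)$. The function $\phi_i(y)-\phi_i(0)-\frac12\langle y,L_iy\rangle$ is nonnegative. Along $\ker B_i$ it is both convex and concave, hence constant. Composing it with $B_i^\dagger$, we can therefore write it as $\psi_i(B_iy)$, where $\psi_i$ and $\frac12\|\cdot\|^2-\psi_i$ are convex and $\nabla\psi_i(0)=0$.

Iteration (3) is then the linear system

$$
y_{2,k}=z_k,\qquad y_{1,k}=L_2z_k+B_2p_{2,k},\qquad z_{k+1}=(1-q)z_k+q(L_1y_{1,k}+B_1p_{1,k}), \tag{10}
$$

closed by the feedback $p_i=\nabla\psi_i(B_iy_i)$. Put $\xi=By-p$. At the complex frequency $\zeta$, system (10) reads

$$
\Pi_Ly=-Bp,\qquad\xi=-Wp,\qquad\Pi_H=\begin{bmatrix}H_1&-\lambda I\\-I&H_2\end{bmatrix},\qquad W=I+B\Pi_L^{-1}B . \tag{11}
$$

Since $\zeta I-R(H)=q(\lambda I-H_1H_2)$, hypothesis (6) and the Neumann series give

$$
\|\Pi_H^{-1}\|\lesssim\Gamma T,\qquad0\le s\le\delta . \tag{12}
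$$

This also holds for complex Hermitian $H_i$ between the bounds with $d=5$, since these are real symmetric matrices with $d=10$. In particular $W$ is holomorphic near the annulus.

We identify a pair $M=(M_1,M_2)\in\mathbb C^2$ with $\operatorname{diag}(M_1I,M_2I)$, and take $|M|$ entrywise. We call $M$ an *$\varepsilon$-certificate* at $\zeta$ if

$$
\operatorname{Re}\big(MW(\zeta)\big)\succeq\varepsilon|M| .
$$

The $\varepsilon$-certificates at a point form a convex cone. A function of $\zeta$ is called *symmetric* if it commutes with complex conjugation. Its Fourier coefficients on any circle are then real.

### B. Two sources of certificates

The first source is convexity.

**Lemma 1.** At every point of the annulus where $|\lambda|\ge1$, we have $\operatorname{Re}(MW)\succeq0$ whenever $|M_i-1|\le1/(1+\sqrt\kappa)$ for $i=1,2$. In particular $\operatorname{Re}W\succeq0$ there. $\square$

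*Proof:* Take any complex $p$, with $y$ and $\xi$ as in (11). We first work on one block and drop its index. Put $v=Ly+Bp$ and $y_\pm=(y\pm v)/2$. Expanding gives

$$
p^*\xi=2y_+^*y_--\Sigma,\qquad\Sigma=y^*(I+L)y+\|p\|^2-2\|y_+\|^2 .
$$

We have $2y_+=(I+L)y+Bp$ and $I+U=(I+L)+B^2$. Completing squares therefore gives, for every vector $a$,

$$
\Sigma\ge4\operatorname{Re}a^*y_+-a^*(I+U)a-2\|y_+\|^2 .
$$

We maximise over $a$ in an eigenbasis of $U$, with eigenvalues $u_l$, and obtain

$$
\Sigma\ge2\sum_lh(u_l)|y_{+,l}|^2\ge0 .
$$

An infinite weight means that the corresponding coordinate vanishes.

The substitution $(L,U,v,p,\xi)\to(-U,-L,-v,\xi,p)$ preserves the defining relations and $\Sigma$, and swaps $y_+$ with $y_-$. For $\kappa<\infty$, the same argument with (5) and $h(-x)=1/h(x)$ gives

$$
\Sigma\ge2\sum_l\frac{|y_{-,l}|^2}{\kappa h(u_l)} .
$$

By Cauchy–Schwarz, $2|y_+^*y_-|\le\sqrt\kappa\,\Sigma$. Hence $|p^*\xi|\le(1+\sqrt\kappa)\Sigma$.

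We now add the two blocks. We have $\operatorname{Re}2y_+^*y_-=\frac12(\|y\|^2-\|v\|^2)$, and (11) gives $v_1=\lambda y_2$ and $v_2=y_1$. For $|\lambda|\ge1$ it follows that $\sum_i\operatorname{Re}p_i^*\xi_i\le-\Sigma_1-\Sigma_2$. Therefore $\sum_i\operatorname{Re}(M_ip_i^*\xi_i)\le0$, which is the claim. ∎

The second source is the hypothesis on quadratics.

**Lemma 2.** On the circle $s=\delta$ there is a smooth symmetric function $\nu=(\nu_1,\nu_2)$, with $|\nu_i|\le2$ and $|\operatorname{Im}\nu_i|\le\pi/2$, such that $e^\nu$ is everywhere an $\varepsilon_0$-certificate, where $\varepsilon_0\gtrsim(\Gamma T)^{-2}$. $\square$

*Proof:* Fix $\zeta$. Let $\mathcal Q\subset\mathbb C^2$ be the convex hull of the points $(p_1^*\xi_1,p_2^*\xi_2)$ with $\|p\|=1$ and $\xi=-Wp$. It is compact. By Carathéodory's theorem, each point of $\mathcal Q$ is produced by a single complex unit vector $p$ with $d=5$.

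Suppose that such a point is within distance $\varepsilon$ of the cone $[0,\infty)^2$, so that $|p_i^*\xi_i-t_i|\le\varepsilon$ with $t_i\ge0$. Define

$$
K_i=\frac{p_ip_i^*}{\|p_i\|^2+t_i}\ \text{ if }\|p_i\|^2\ge\varepsilon,\qquad K_i=0\ \text{ otherwise.}
$$

Then $0\preceq K_i\preceq I$, so $H_i=L_i+B_iK_iB_i$ lies between the bounds. Since $By=\xi+p$, the vector $e=KBy-p$ satisfies $\|e_i\|\le\sqrt\varepsilon$. Moreover $\Pi_Hy=Be$, and (12) gives

$$
1=\|p\|\le\|KBy\|+\|e\|\lesssim\Gamma T\sqrt\varepsilon .
$$

Thus $\mathcal Q$ is at distance at least $2\varepsilon_0$ from the cone, with $\varepsilon_0\gtrsim(\Gamma T)^{-2}$.

Separation gives a unit vector $M\in\mathbb C^2$ with $\operatorname{Re}M_i\ge0$ and $\operatorname{Re}(MW)\succeq2\varepsilon_0I$. After a small perturbation, $\operatorname{Re}M_i>0$ and $M$ is an $\varepsilon_0$-certificate in a neighbourhood of $\zeta$. A partition of unity gives a smooth function $M(\zeta)$ with these properties on the whole circle. Replacing it by $M(\zeta)+\overline{M(\bar\zeta)}$ makes it symmetric.

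It remains to control $|M_1/M_2|$. With $\Lambda=\operatorname{diag}(\lambda I,I)$ we have $W^T=\Lambda^{-1}W\Lambda$. We transpose the certificate inequality and apply the congruence by $(\Lambda M)^{-1}$. This shows that $M^\sharp=|\Lambda|^{-2}\bar M^{-1}$ is also an $\varepsilon_0$-certificate.

Scale $M$ by a positive factor so that $|\lambda M_1M_2|=1$, and let $\theta_i=\arg M_i\in(-\frac\pi2,\frac\pi2)$. Then

$$
M+M^\sharp=\big(|M_2|+|M_2|^{-1}\big)\big(|\lambda|^{-1}e^{\mathrm i\theta_1},\ e^{\mathrm i\theta_2}\big).
$$

We can therefore take $\nu=(-\log|\lambda|+\mathrm i\theta_1,\ \mathrm i\theta_2)$. ∎

To justify Remark 1, note that $B_2=0$ gives $W=\operatorname{diag}(W_{11},I)$ with $W_{11}^T=W_{11}$. For $n\ge3$, the values $p^TW_{11}p$ over real unit vectors form a convex set [25], which is then the whole numerical range of $W_{11}$. The separation step can thus be run on the first block alone, with a real $K_1$, $d=1$ and $M_2=1$.

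### C. Interpolation of certificates

**Lemma 3.** Let $X(\zeta)$ be a $2n\times2n$ matrix function, holomorphic near the annulus $0\le s\le a$, with $\operatorname{Re}X\succeq0$ on $s=0$. On $s=a$, let $\nu=(\nu_1,\nu_2)$ be Lipschitz, with $|\operatorname{Im}\nu_i|<\pi$ and $\operatorname{Re}(e^\nu X)\succeq\varepsilon|e^\nu|$. Extend $\nu$ harmonically, with zero values on $s=0$:

$$
\nu(s,\omega)=\hat\nu_0\frac sa+\sum_{k\ne0}\hat\nu_k\frac{\sinh ks}{\sinh ka}e^{\mathrm ik\omega}. \tag{13}
$$

Then $\operatorname{Re}(e^\nu X)\succeq\varepsilon\tan\big(\frac{\pi s}{4a}\big)\operatorname{Re}e^\nu$ throughout the annulus. $\square$

*Proof:* We lift to the strip with coordinate $u=s-\mathrm i\omega$, and fix a point $u_0$. The function

$$
\chi(u)=\tan\frac{\pi(u-\mathrm i\operatorname{Im}u_0)}{4a}
$$

has modulus at most one on the strip and is imaginary on $s=0$. So $Y=X-\varepsilon\chi I$ satisfies $\operatorname{Re}(e^\nu Y)\succeq0$ on both edges.

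The coefficients $\hat\nu_k$ are absolutely summable, and $2\sinh(ks)e^{\mathrm ik\omega}=e^{k\bar u}-e^{-ku}$. Hence $\nu=\alpha-\bar\beta$, where $\alpha$ and $\beta$ are holomorphic and continuous up to the edges. They differ from $\hat\nu_0u/(2a)$ and $-\overline{\hat\nu_0}u/(2a)$, respectively, by bounded functions.

The matrix $e^\alpha Ye^\beta=(e^\beta)^*(e^\nu Y)e^\beta$ is holomorphic, and its real part is positive semidefinite on the edges. It grows at most like $e^{\vartheta|\omega|/a}$, where $\vartheta=\max_i|\operatorname{Im}\hat\nu_{0,i}|<\pi$. The Phragmén–Lindelöf principle thus applies to each harmonic function $\operatorname{Re}v^*e^\alpha Ye^\beta v$, and shows that it is nonnegative in the strip. Evaluating at $u_0$ proves the claim. ∎

### D. From certificates to convergence

The next lemma is a weighted Zames–Falb criterion [17]–[19]. We prove it in order to track the constant.

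**Lemma 4.** Let $e^{-\delta}\le r\le1$ and $0<\varepsilon\le1$. Suppose that at every point of $|\zeta|=r$ we have an $\varepsilon$-certificate

$$
M_i(\omega)=1-\sum_{k\in\mathbb Z}n_{i,k}e^{\mathrm ik\omega},\qquad n_{i,k}\ge0,\qquad\sum_kn_{i,k}r^{-|k|}\le\tfrac12 . \tag{14}
$$

Then $\|z_k\|\lesssim\Gamma^2T^{3/2}\varepsilon^{-1}r^k\|z_0\|$. $\square$

*Proof:* We use the norm $\|u\|_r^2=\sum_{k\ge0}r^{-2k}\|u_k\|^2$, and extend sequences by zero to $k<0$. For $\tau\in[0,1]$ and an input $e$, consider the loop

$$
u=(I-W)p+e,\qquad p_i=\tau\nabla\psi_i(u_i),
$$

where $I-W$ is the causal map $p\mapsto By$ of (10) with zero initial state. The loop has a unique causal solution, computed at each time in the order $u_2,p_2,u_1,p_1$. Put $\xi=u-p=e-Wp$.

By Moreau's theorem [23], $p_i\in\partial\varphi_i(\xi_i)$ for a closed convex $\varphi_i$ with $0\in\partial\varphi_i(0)$. We normalise $\varphi_i(0)=0$, so that $\varphi_i\ge0$ and $\varphi_i^*\ge0$. The Fenchel–Young inequality gives

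$$
\langle p_{i,l},\xi_{i,l+k}\rangle\le\varphi_i^*(p_{i,l})+\varphi_i(\xi_{i,l+k}),
$$

with equality for $k=0$.

Suppose that $\|e\|_r$ and $\|u\|_r$ are finite. Summing over $l$, the correlations $\gamma_{i,k}=\sum_lr^{-2l-k}\langle p_{i,l},\xi_{i,l+k}\rangle$ satisfy $\gamma_{i,0}\ge0$ and $\gamma_{i,k}\le r^{-|k|}\gamma_{i,0}$. By Parseval's identity and $\frac12\le|M_i|\le\frac32$,

$$
0\le\sum_i\Big(\gamma_{i,0}-\sum_kn_{i,k}\gamma_{i,k}\Big)=\operatorname{Re}\langle p,M(e-Wp)\rangle_r\le\tfrac32\|p\|_r\|e\|_r-\tfrac\varepsilon2\|p\|_r^2 .
$$

Thus $\|p\|_r\le3\|e\|_r/\varepsilon$. Consequently $\|u\|_r\le g\|e\|_r$, with $g$ independent of $\tau$.

We now show that $\|u\|_r$ is finite for every input of finite norm. This is clear for $\tau=0$. If it holds for some $\tau$, then by causality the gain bound $g$ also holds on every finite time interval. The loop with parameter $\tau'$ is the loop with parameter $\tau$ and the additional input $(\tau'-\tau)(I-W)\nabla\psi(u)$. If $|\tau'-\tau|\,g\,\|I-W\|\le\frac12$, this input can be absorbed on every finite interval, so $\|u\|_r$ is finite for $\tau'$ too. Finitely many such steps reach $\tau=1$.

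ADMM is the case $\tau=1$ with $e$ the free response of (10) from $z_0$. By (6), $\|e\|_r\lesssim\Gamma\sqrt T\|z_0\|$ and $\|z\|_r\lesssim\Gamma\sqrt T\|z_0\|+\Gamma T\|p\|_r$. The claim follows. ∎

### E. Completion of the proof

Let $\sigma=c_0/(\ell T)$, where $c_0$ is a small absolute constant, and assume $T\ge c_0^{-2}$. Take $\nu$ from Lemma 2 and extend it by (13) with $a=\delta$. By odd reflection it is harmonic and bounded on $|s|<\delta$. Interior estimates give $|\partial_s\nu_i|\lesssim T$ and $|\partial_s\partial_\omega\nu_i|\lesssim T^2$ on $|s|\le\delta/2$. Integrating from $s=0$,

$$
|\nu_i|\lesssim\sigma T,\qquad|\partial_\omega\nu_i|\lesssim\sigma T^2\qquad\text{on }s=\sigma . \tag{15}
$$

The constants in (15) and (16) do not depend on $c_0$. By Lemma 4, it suffices to find a certificate of the form (14) with $\varepsilon\gtrsim\varepsilon_0/T$, either on $s=\sigma$ or on $s=\sigma/2$.

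*Case $\ell=\sqrt\kappa$.* Fix $\zeta_0$ on $s=\sigma$, and put $\beta=-\nu(\zeta_0)/(1-\sigma/\delta)$. By (15), $|\beta_i|\lesssim c_0/\sqrt\kappa$. For small $c_0$, Lemma 1 then shows that $X=e^\beta W$ has $\operatorname{Re}X\succeq0$ on $s=0$.

Apply Lemma 3 to $X$ with boundary data $\nu-\beta$. The harmonic extension is $\nu-\beta s/\delta$, which equals $-\beta$ at $\zeta_0$. Hence $\operatorname{Re}W(\zeta_0)\succeq\varepsilon I$ with $\varepsilon\gtrsim\varepsilon_0\sigma T\gtrsim\varepsilon_0/\sqrt T$. Since $\zeta_0$ is arbitrary, $M\equiv1$ is the required certificate.

*Case $\ell<\sqrt\kappa$.* We proceed in three steps.

*1) Localisation.* By Lemma 3 and (15), $e^\nu$ is an $\varepsilon$-certificate on $s=\sigma$ with $\varepsilon\gtrsim\varepsilon_0/\sqrt T$. On this circle, for $|\omega|\le\pi$,

$$
q^2|\lambda|^2=(e^{-\sigma}-1+q)^2+4(1-q)e^{-\sigma}\sin^2\tfrac\omega2\ \ge\ q^2-2\sigma+\tfrac13(1-q)\omega^2 .
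$$

Let $\Omega=\min\{1,\sqrt{\sigma/(1-q)}\}$. Then $|\lambda|\ge1$ for $4\Omega\le|\omega|\le\pi$, and $\Omega\ge\sqrt\sigma\ge1/T$.

Let $\chi(\omega)$ be the even function on $[-\pi,\pi]$ that equals $1$ for $|\omega|\le4\Omega$, equals $\sqrt\Omega$ for $|\omega|\ge5\Omega$, and is linear in between. Define

$$
\tilde\nu=\log\big(1-\chi+\chi e^\nu\big).
$$

Lemma 1 applies wherever $\chi<1$, and $\chi\ge T^{-1/2}$. So $e^{\tilde\nu}$ is an $\varepsilon$-certificate with $\varepsilon\gtrsim\varepsilon_0/T$.

By (15), $|\tilde\nu_i|\lesssim\sigma T\chi$ and $|\tilde\nu_i'|\lesssim\sigma T(|\chi'|+T\chi)$. Since $\Omega\ge1/T$, it follows that $\|\tilde\nu_i\|_2\lesssim\sigma T\sqrt\Omega$ and $\|\tilde\nu_i'\|_2\lesssim\sigma T^2\sqrt\Omega$. Splitting the Fourier series at $|k|=T$ and using Cauchy–Schwarz, we obtain

$$
\sum_k\big|\hat{\tilde\nu}_{i,k}\big|\lesssim\sqrt T\,\|\tilde\nu_i\|_2+\frac{\|\tilde\nu_i'\|_2}{\sqrt T}\lesssim\sigma T^{3/2}\sqrt\Omega\le c_0 . \tag{16}
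$$

For the last inequality, use $\Omega\le1$ if $\ell=\sqrt T$. Otherwise $\ell^5=T/(1-q)$, and $\sigma^{5/4}T^{3/2}(1-q)^{-1/4}=c_0^{5/4}$.

*2) Exponential weights.* Apply Lemma 3 again, to $W$ and $\tilde\nu$ with $a=\sigma$, and evaluate on the circle of radius $r=e^{-\sigma/2}$. The margin $\varepsilon$ loses an absolute factor. By (13), the $k$th Fourier coefficient of $\tilde\nu$ is multiplied by $1/(2\cosh(k\sigma/2))\le r^{|k|}$.

The norm $\|f\|_{\mathcal A}=\sum_k|\hat f_k|r^{-|k|}$ is submultiplicative. For small $c_0$, (16) therefore gives a symmetric certificate $(1+\Theta_1,1+\Theta_2)$ on $|\zeta|=r$ with $\|\Theta_i\|_{\mathcal A}\le\frac1{40}$.

*3) Signs.* Let $\Phi$ be the real even function with coefficients $\hat\Phi_k=\sum_i(|\hat\Theta_{i,k}|+|\hat\Theta_{i,-k}|)$, and let $\Psi=\Phi+\Phi^2+\cdots$. Then $\Psi=\Phi+\Psi\Phi$ and $\|\Psi\|_{\mathcal A}\le\frac19$. Multiplying both components by the positive function $1-\Psi$ preserves the certificate, and gives

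$$
M_i=(1-\Psi)(1+\Theta_i)=1-\big[(\Phi-\Theta_i)+\Psi(\Phi+\Theta_i)\big].
$$

The bracket has nonnegative coefficients and norm at most $\frac29$. So (14) holds, and Lemma 4 yields (7). ∎

## Appendix B: Proof of Theorem 2

### A. Parameters and signs

We use three absolute constants: a small $a_0$, fixed in part B independently of the other parameters, then a large $a_1$ and a small $\eta_0$. Put $\eta=a_1/\ell$.

If $\eta>\eta_0$, then $\ell\lesssim1$. The scalar bounds $L_2=U_2=1$ and $L_1=U_1=(e^{-1/T}-1+q)/q$ then prove the theorem. We thus assume $\eta\le\eta_0$, so that $T\ge\ell^2$ is large.

Let $N=\lfloor a_0T/4\rfloor$, and let $m$ be the least power of two with $m\eta^2\ge512$. The three bounds on $\ell$ in (2) give, for large $a_1$,

$$
\sqrt\kappa\ge\frac4\eta,\qquad m<\frac N2,\qquad\frac{(1-q)m^2}{N}\le\frac{2^{23}}{a_0a_1^5}\,\eta . \tag{17}
$$

The Rudin–Shapiro polynomial $P_{\rm RS}$ of degree $m/4-1$ has coefficients $\pm1$ and modulus at most $\sqrt{m/2}$ on the unit circle [26]. We define signs $\epsilon_j=\pm1$ by

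$$
\sum_{j=1}^m\epsilon_jw^j=w(1-w)(1-w^2)P_{\rm RS}(w^4).
$$

At $w=e^{\mathrm i\theta}$, this sum has modulus at most $2\sqrt{2m}\,(1-\cos\theta)$. Also $|1-w|\le|1-w^j|+|1-w^{j+1}|$, and pairing consecutive indices gives $\sum_j(1-\cos j\theta)\ge\frac m4(1-\cos\theta)$. Since $m\eta^2\ge512$,

$$
\Big|\sum_{j=1}^m\epsilon_j\sin j\theta\Big|\le\frac\eta2\sum_{j=1}^m(1-\cos j\theta)\qquad\text{for all }\theta . \tag{18}
$$

### B. A polynomial with prescribed resonances

Let $\theta_j=2\pi j/N$ and $\mathcal F(\theta)=\big(\frac{\sin(N\theta/2)}{N\sin(\theta/2)}\big)^2$. This Fejér kernel is a nonnegative trigonometric polynomial of degree $N-1$. It equals $1$ at $0$, vanishes at the other nodes, and its $N$ translates by the nodes sum to one. Define

$$
\tau(\theta)=\sum_{j=1}^m\epsilon_j\big[\mathcal F(\theta-\theta_j)-\mathcal F(\theta+\theta_j)\big],\qquad G(e^{\mathrm i\theta})=\frac{e^{\mathrm iN\theta}+e^{2\mathrm iN\theta}}2\,\mathrm i\tau(\theta).
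$$

The function $\tau$ is real and odd, with $|\tau|\le1$. Hence $G$ is a real polynomial of degree less than $3N$, with $G(0)=0$ and $|G|\le1$ on the unit disc. Bernstein's inequality gives $|G'|\lesssim N$ and $|G''|\lesssim N^2$ on $|w|\le1+1/N$.

On the unit circle, $G$ takes values in the compact set $\{\mathrm it\cos\vartheta\,e^{3\mathrm i\vartheta}:-1\le t\le1,\ \vartheta\in\mathbb R\}$. This set meets the unit circle only at $\pm\mathrm i$, so it has positive distance from $\mathbb R\setminus(-1,1)$. For a small absolute $a_0$ we therefore have

$$
|1-\alpha G(w)|\gtrsim1\qquad\text{for }\alpha\in[-1,1],\quad|w|\le1+a_0/N . \tag{19}
$$

For $|w|\ge1$ this follows from the bound on $G'$. For $|w|<1$ we have $|G|<1$, so the minimum modulus principle applies.

At $\theta=-\theta_j$, $1\le j\le m$, the function $\tau$ takes the extreme value $-\epsilon_j$, so its derivative vanishes. With $w_j=e^{-\mathrm i\theta_j}$, Taylor's formula gives

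$$
G\big(w_j(1+t/N)\big)=-\mathrm i\epsilon_j\big(1+\tfrac32t+O(|t|^2)\big),\qquad|t|\le1 . \tag{20}
$$

### C. The bounds and the quadratic problems

The discrete bounded-real lemma [27] states that a real rational function bounded by one on the unit disc has a minimal real realisation whose system matrix is a contraction. For $G(w)/w$ it gives

$$
\frac{G(w)}w=\beta_0+w\beta_1^T(I-wZ)^{-1}\beta_2,\qquad Y=\begin{bmatrix}\beta_0&\beta_1^T\\\beta_2&Z\end{bmatrix},\qquad\|Y\|\le1,
$$

where $Z$ is nilpotent and of size less than $3N$. We symmetrise this realisation, a device from reciprocal network synthesis:

$$
H_2=\begin{bmatrix}\beta_0&\beta_1^T/\sqrt2&\beta_2^T/\sqrt2\\\beta_1/\sqrt2&0&Z^T\\\beta_2/\sqrt2&Z&0\end{bmatrix},\qquad H_1(\alpha)=\begin{bmatrix}\alpha&0&0\\0&0&I\\0&I&0\end{bmatrix}.
$$

The quadratic form of $H_2$ at $(t,u,v)$ is $2\langle(t/\sqrt2,v),Y(t/\sqrt2,u)\rangle$, so $\|H_2\|\le1$. With $\gamma=1-\eta/2$, we choose

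$$
L_2=U_2=H_2,\qquad L_1=H_1(-\gamma),\qquad U_1=H_1(\gamma).
$$

Condition (5) reduces to $\sqrt\kappa\ge\frac{1+\gamma}{1-\gamma}$, which holds by (17).

The trailing block of $I-wH_1(\alpha)H_2$ is $\operatorname{diag}(I-wZ,I-wZ^T)$, and its Schur complement is

$$
1-\alpha G(w). \tag{21}
$$

For $|w|\le1+a_0/N$, the inverse of the trailing block has norm $O(N)$. By (19), the inverse of the whole matrix then has norm $O(N^2)$ for all $\alpha\in[-1,1]$.

If $|\zeta|\ge e^{-1/T}$ and $\lambda=(\zeta-1+q)/q$, then $|1/\lambda|\le1+4/T\le1+a_0/N$. So the resolvent of $R(H)$ is $O(T^2)$ in this region, and Cauchy's formula gives (6) with $\Gamma=O(T^2)$ for $d=1$.

For general $d$, an admissible $H_1$ is obtained by replacing $\alpha$ with a symmetric $d\times d$ matrix of norm at most $\gamma$. Diagonalising that matrix splits $R(H)$ into an orthogonal sum of instances with $d=1$. This proves statement 1.

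### D. A slow trajectory

For $1\le j\le m$, let

$$
v_j=-\frac\eta N+\mathrm i\theta_j,\qquad\zeta_j=e^{qv_j},\qquad\lambda_j=\frac{\zeta_j-1+q}q,\qquad g_j=\frac1{G(1/\lambda_j)} .
$$

All the $\zeta_j$ have the same modulus $r=e^{-q\eta/N}$. Comparing power series gives $\lambda_j=e^{v_j}+O\big((1-q)m^2/N^2\big)$. By (17), we can thus write $1/\lambda_j=w_j(1+t_j/N)$, where $t_j/\eta$ is arbitrarily close to $1$ when $a_1$ is large and $\eta_0$ is small. We fix these two constants so that (20) yields

$$
\big|g_j-\mathrm i\epsilon_j(1-\tfrac32\eta)\big|\le\eta/4 .
$$

Then $\hat g_j=g_j/\gamma$ satisfies $1-|\hat g_j|^2\ge\eta$ and $\epsilon_j\operatorname{Im}\hat g_j>0$.

By (21), there is a vector $z^{(j)}\in\mathbb C^n$, with nonzero first entry, such that $H_1(g_j)H_2z^{(j)}=\lambda_jz^{(j)}$. The first entry $y^{(j)}$ of $H_2z^{(j)}$ is then nonzero too. We scale $z^{(j)}$ so that $|y^{(j)}|^2=2/|\operatorname{Im}\hat g_j|$. In $\mathbb C^m=\mathbb R^{2m}$, define

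$$
\xi_k=\Big(\tfrac12(1+\hat g_j)y^{(j)}\zeta_j^k\Big)_j,\qquad p_k=\Big(\tfrac12(1-\hat g_j)y^{(j)}\zeta_j^k\Big)_j,\qquad\varphi_k=\tfrac12\langle p_k,\xi_k\rangle .
$$

Our scaling gives $\overline{p_{0,j}}\,\xi_{0,j}=\eta_j+\mathrm i\epsilon_j$, where $\eta_j=\frac{1-|\hat g_j|^2}{2|\operatorname{Im}\hat g_j|}\ge\frac\eta2$.

For $k,l\ge0$, put $\theta=2\pi q(k-l)/N$. Then

$$
\begin{aligned}
\varphi_k-\varphi_l-\langle p_l,\xi_k-\xi_l\rangle
&=\frac{r^{2k}+r^{2l}}2\sum_j\eta_j-r^{k+l}\sum_j\big(\eta_j\cos j\theta-\epsilon_j\sin j\theta\big)\\
&\ge r^{k+l}\sum_j\big[\eta_j(1-\cos j\theta)+\epsilon_j\sin j\theta\big]\ \ge\ 0,
\end{aligned}
$$

where the last step is (18). The convex function

$$
\varphi(\xi)=\sup_{l\ge0}\big\{\varphi_l+\langle p_l,\xi-\xi_l\rangle\big\}
$$

therefore satisfies $p_k\in\partial\varphi(\xi_k)$ for all $k$. Letting $k\to\infty$ gives $0\in\partial\varphi(0)$.

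Take $d=2m$ and $\mathcal D_2=H_2$. Let $\mathcal D_1$ act as $\gamma(2\operatorname{prox}_\varphi-I)$ on the first entry, and as the swap in $H_1(\alpha)$ on the others. This pair is admissible, with $z^*=0$. On the first entry, $\mathcal D_1$ maps $\xi_k+p_k=(y^{(j)}\zeta_j^k)_j$ to $\gamma(\xi_k-p_k)=(g_jy^{(j)}\zeta_j^k)_j$.

Consequently $z_k=(\zeta_j^kz^{(j)})_j$ satisfies $\mathcal D_1\mathcal D_2(z_k)=(\lambda_j\zeta_j^kz^{(j)})_j$. Since $1-q+q\lambda_j=\zeta_j$, it is a trajectory of (3). Finally $\|z_k\|=e^{-kq\eta/N}\|z_0\|$, and $\eta/N\lesssim1/(\ell T)$. This proves statement 2. ∎
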